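# NECESSARY CONDITIONS OF OPTIMALITY FOR STATE-CONSTRAINED CONTROL PROBLEMS WITHOUT THE STRENGTHENED LEGENDRE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The conditions of Jacobson, Lele and Speyer describe the multiplier of a state constraint by a density and impulses. The general maximum principle supplies only a measure. We study when the first description is correct, assuming neither the strengthened Legendre condition nor any structure of the contact set. The data are $C^\infty$, the control is bounded and measurable, and the constraints have finite orders and satisfy a linear independence condition.

Under these assumptions alone, the multiplier of every first-order constraint is absolutely continuous on the open time interval. For constraints of arbitrary orders, there is no singular continuous part if the data are analytic and the Hamiltonian has a unique minimizer. The same holds for control-affine systems with a polyhedral control set and a unique boundary control. The proofs use an argument of Morse–Sard type.

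An additional hypothesis is unavoidable beyond the first order. For every order $p\ge2$, a smooth problem with scalar control is constructed whose multiplier is nonzero and purely singular continuous.

## 1. Introduction

Jacobson, Lele and Speyer [1], in 1969, considered a scalar control and a scalar state constraint of order $p$. They concluded that the multiplier of the constraint is a bounded function, apart from impulses at junctions. Their theorem does not require $H_{uu}>0$. Its proof, however, is carried out for a boundary arc lying between two interior arcs, and Robbins [2] later showed that contact points can accumulate. For a general trajectory one has the maximum principle of Dubovitskii and Milyutin [3], whose multiplier is a measure and might have a singular continuous part. The survey [5] records the conditions with a density and impulses as an "informal theorem".

Much of the later work uses strong convexity in the control. For first-order constraints it yields Lipschitz multiplier functions, as Hager [7] showed; see also [8], [9], [10]. For higher orders, Bonnans and Hermant [11] analyzed arcs and junctions under the strengthened Legendre condition. Less is known when this condition fails, as it does for every system affine in the control. Maurer [12] treated junctions of arcs in the affine case. For first-order constraints and measurable controls, Arutyunov and Karamzin [13] proved continuity and Hölder continuity of the multiplier function. Neither property excludes a Cantor function.

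In this paper the data are $C^\infty$, and the active constraints satisfy a linear independence condition. We prove the following.

1. The multiplier of a first-order constraint is **absolutely continuous** on $(0,T)$. The control may be vector-valued and merely bounded and measurable, and the set of minimizers of the Hamiltonian is arbitrary (Theorems 1 and 3(a)).
2. For constraints of arbitrary, possibly different, orders, there is no singular continuous part if the averaged motion along the boundary is unique and the minimum of the Hamiltonian is not infinitely flat. This covers analytic problems with a unique minimizer, however degenerate. It also covers control-affine problems with a polyhedral control set and a unique boundary control (Theorems 2 and 3(b)).
3. In the scalar setting of [1], the conclusion of [1] holds for every optimal trajectory if $p=1$. For each $p\ge2$ it fails for some globally optimal trajectory (Theorems 4 and 5).

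Without the strengthened Legendre condition, the implicit function theorem cannot be used to solve for the control. We instead place the extremal, at a set of times charged by the singular measure, in a manifold of least dimension. On this manifold the weak inequality $H_{uu}\ge0$ makes the multiplier flat in all directions that leave the time, state and reduced adjoint fixed. The flatness lemma and the covering argument that exploits it are adapted from the proofs of Morse [16] and Sard [17].

## 2. Preliminaries

**Problem (I).** Minimize $\Phi(x(T))$ subject to

$$\dot x=f(x,u),\qquad x(0)=x_0,\qquad u(t)\in U,\tag{1}$$

$$S_i(x(t))\le0,\qquad t\in[0,T],\quad i=1,\dots,r.\tag{2}$$

Here $x\in\mathbb R^n$ and $u\in\mathbb R^m$.

**Assumptions**

1. The functions $f$, $S_i$ and $\Phi$ are $C^\infty$. Controls are measurable and bounded.
2. The set $U$ is closed. It is partitioned into countably many embedded $C^\infty$ submanifolds, called *faces*.
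3. The constraint $S_i$ has order $p_i\ge1$. That is, with $S_i^{(0)}=S_i$ and $S_i^{(k)}=(\nabla S_i^{(k-1)})^Tf$, the functions $S_i^{(k)}$, $k<p_i$, do not depend on $u$. We write $G_i(x,u)=S_i^{(p_i)}$.

**Notation**

We put $H(x,u,\lambda)=\lambda^Tf(x,u)$ and $I(t)=\{i:S_i(x(t))=0\}$. A *contact time* is a time with $I(t)\neq\emptyset$. For an index set $I$, $G_I=(G_i)_{i\in I}$. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

The set $\mathcal U(t)$ of *essential values* of $u$ at $t$ consists of those $v$ for which

$$\{s:|s-t|<\varepsilon,\ |u(s)-v|<\varepsilon\}$$

has positive measure for every $\varepsilon>0$. It is a nonempty subset of $U$. The graph of $\mathcal U$ is compact, and $u(t)\in\mathcal U(t)$ a.e.

A point $v\in U$ is *transversal* at $t$ if the functions $G_i(x(t),\cdot)$, $i\in I(t)$, restricted to the face containing $v$, have linearly independent differentials at $v$. Our linear independence condition at a time $t$ is:

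**(LI)** Every $v\in\mathcal U(t)$ is transversal at $t$. If $I(t)=\{i\}$, this is required only of those $v$ with $G_i(x(t),v)=0$.

**Notes**

1. The space $\mathbb R^m$ has one face. A ball has its interior and its boundary as faces. For a convex polyhedron we use the relatively open faces.
2. Integral costs and explicit dependence on time are handled by adding state variables.

## 3. Summary of previous results

### 3.1. The conditions of Jacobson, Lele and Speyer

For $m=r=1$, $U=\mathbb R$ and $G_u\neq0$, Theorem 5 of [1] asserts that

$$H_u=0,\qquad-\dot\lambda=f_x^T\lambda+\eta\nabla S,\qquad\lambda(T)=\nabla\Phi,\tag{3}$$

$$\lambda(t_k^+)=\lambda(t_k^-)-\nu_k\nabla S,\qquad\nu_k\ge0.\tag{4}$$

The function $\eta\ge0$ is bounded and vanishes where $S<0$, and the $t_k$ are junction times.

### 3.2. The maximum principle with measures

An *extremal* consists of a feasible pair $(x,u)$, a right-continuous function $\lambda$ of bounded variation, and finite measures $\mu_i\ge0$ carried by $\{t:S_i(x(t))=0\}$, such that

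$$-d\lambda=f_x^T\lambda\,dt+\sum_i\nabla S_i\,d\mu_i\quad\text{on }(0,T],\tag{5}$$

$$H(x(t),u(t),\lambda(t))=\min_{v\in U}H(x(t),v,\lambda(t))\quad\text{a.e.}\tag{6}$$

Every optimal pair belongs to an extremal with $\lambda(T)=\lambda_0\nabla\Phi(x(T))$, $\lambda_0\ge0$ and $(\lambda_0,\mu)\neq0$; see [3], [4]. Theorems 1–4 use only (5) and (6). They therefore apply to every choice of multipliers, and also in the presence of terminal constraints.

As in [1], the Hamiltonian is *regular* at $t$ if $H(x(t),\cdot,\lambda(t))$ has a unique minimizer on $U$. If $\lambda$ is continuous at $t$, then (6) shows that all points of $\mathcal U(t)$ are minimizers. Regularity then makes $\mathcal U(t)$ a single point.

### 3.3. The form of Bryson, Denham and Dreyfus

We use the classical change of variables that leads to the conditions of [6]; compare [1, Section 6.1] and [11]. Put

$$\gamma_{i,1}(t)=\mu_i((t,T]),\qquad\gamma_{i,k+1}(t)=\int_t^T\gamma_{i,k}\,ds,\qquad\beta_i=\gamma_{i,p_i},\tag{7}$$

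$$\psi=\lambda-\sum_i\sum_{k=1}^{p_i}\gamma_{i,k}\nabla S_i^{(k-1)}(x).$$

Along the trajectory,

$$\frac d{dt}\nabla S_i^{(k-1)}=\nabla_xS_i^{(k)}-f_x^T\nabla S_i^{(k-1)}.$$

On differentiating $\psi$, the measures cancel and the remaining sums telescope. Hence $\psi$ is Lipschitz, and

$$-\dot\psi=f_x^T\psi+\sum_i\beta_i\nabla_xG_i,\qquad\psi(T)=\lambda(T).\tag{8}$$

Moreover,

$$H(x,v,\lambda)=\psi^Tf(x,v)+\sum_i\beta_iG_i(x,v)+(\text{terms independent of }v).\tag{9}$$

Both $G_i$ and $\nabla_xG_i$ are linear functions of $(f,f_x)$, with coefficients depending smoothly on $x$.

## 4. The limiting behavior of the control

Fix an extremal and a time $t\in(0,T)$. A *right (left) mean velocity* at $t$ is a limit point, as $s\downarrow t$ ($s\uparrow t$), of

$$\frac1{s-t}\int_t^s(f,f_x)(x(t'),u(t'))\,dt'.\tag{10}$$

Such limit points exist because $u$ is bounded. We include $f_x$ so that the velocity of $\psi$ is recorded as well.

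A *mixture* is a tuple $\omega=(\alpha_0,\dots,\alpha_k;v_0,\dots,v_k)$ with $\alpha_j>0$, $\sum\alpha_j=1$ and $v_j\in U$. A point of $U$ is a mixture with $k=0$. Functions of the control are extended to mixtures by

$$\varphi(x,\omega)=\sum_j\alpha_j\varphi(x,v_j).$$

The mixture $\omega$ lies in the manifold $\Omega(\omega)$, the product of the open simplex and the faces containing $v_0,\dots,v_k$. There are countably many such manifolds. Derivatives with respect to $\omega$ are taken on $\Omega(\omega)$.

We say that $\omega$ *represents* a mean velocity at $t$ if that velocity equals $(f,f_x)(x(t),\omega)$. The use of essential values and their convex combinations to study multipliers follows Arutyunov, Karamzin and Pereira [14].

**Lemma 1.** *Every mean velocity at $t$ is represented by a mixture of points of $\mathcal U(t)$. Any mixture representing a right (left) mean velocity minimizes $H(x(t),\cdot,\lambda(t^+))$ (respectively $H(x(t),\cdot,\lambda(t^-))$) among all mixtures.*

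**Proof.** By compactness, for each $\varepsilon>0$ the value $u(s)$ is within $\varepsilon$ of $\mathcal U(t)$ for almost all $s$ near $t$. So a limit point of (10) lies in the convex hull of $(f,f_x)(x(t),\mathcal U(t))$, which is compact. This proves the first claim.

Fix $v\in U$ and average the inequality $H(x,u,\lambda)\le H(x,v,\lambda)$ between $t$ and $s$. In the limit we obtain $H(x(t),\omega,\lambda(t^\pm))\le H(x(t),v,\lambda(t^\pm))$, which proves the second claim. ∎

The values $G_i(x(t),\omega)$ depend only on the velocity that $\omega$ represents. If they vanish for all $i\in I(t)$, we call that velocity a *boundary velocity*.

Let $I(t,\omega)=\{i\in I(t):G_i(x(t),\omega)=0\}$. The mixture $\omega$ is *qualified* at $t$ if the differentials $d_\omega G_i(x(t),\omega)$, $i\in I(t,\omega)$, are linearly independent. It is of *finite type* at $t$ if there are $c>0$ and $N<\infty$ such that

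$$H(x(t),\omega',\lambda(t))-H(x(t),\omega,\lambda(t))\ge c|\omega'-\omega|^N\tag{11}$$

for all $\omega'\in\Omega(\omega)$ near $\omega$ with $G_{I(t,\omega)}(x(t),\omega')=0$. No uniformity in $t$ is required. The inequality holds trivially if $\omega$ is isolated in this zero set, even when $H$ is constant.

We shall use two conditions at a time $t$.

**(Q)** Every mean velocity at $t$ is represented by a qualified mixture.

**(F)** There is at most one boundary velocity at $t$. If there is one, it is represented by a qualified mixture of finite type.

## 5. Derivation of the necessary conditions

Fix an index $l$. Let $\sigma$ be the singular continuous part of $\mu_l$, and write $\gamma=\gamma_{l,1}$. We need two facts about them.

First, by the theorem of de la Vallée Poussin [18, Chapter IV, §9],

$$\lim_{s\to t}\frac{\gamma(s)-\gamma(t)}{s-t}=-\infty\qquad\text{for }\sigma\text{-almost every }t.\tag{12}$$

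Second, $\sigma(\gamma^{-1}(J))\le|J|$ for every interval $J$, since $\gamma$ is monotone, $\sigma\le\mu_l$, and $\sigma$ has no atoms. Consequently,

$$\gamma(E)\text{ Lebesgue null}\ \Longrightarrow\ E\ \ \sigma\text{-null}.\tag{13}$$

### 5.1. A flatness lemma

Call a set of times *large* if it has positive outer $\sigma$-measure. To *shrink* a large set is to replace it by a large subset. No measurability of sets or selections will be needed.

If a countable union is large, so is one of its members. A large set can also be shrunk so that it has no isolated points: delete all rational open intervals that meet it in a null set.

**Lemma 2.** *Let $E$ be large, and let $\zeta$ be any map of $E$ into an open subset $O$ of a Euclidean space. There is an embedded $C^\infty$ submanifold $M\subset O$ such that $\zeta^{-1}(M)$ is large and the following holds. For every smooth function $h$ on an open subset of $M$, the set of $t\in E$ such that $h$ vanishes at $\zeta(t)$ without being flat there is $\sigma$-null.*

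**Proof.** Among the submanifolds with large preimage, choose $M$ of least dimension. Suppose that $h$ vanishes at a point and is not flat there. Then, in any chart around that point, some partial derivative $\tilde h$ of $h$, possibly $h$ itself, satisfies $\tilde h=0$ and $d\tilde h\neq0$ at the point.

Using a countable atlas, we see that all such points lie in countably many submanifolds of dimension $\dim M-1$. Each has a null preimage, by the choice of $M$. ∎

### 5.2. Reduction to a manifold

Suppose that (Q) holds on a large set $E\subset(0,T)$, or that (F) does. The following construction serves for both Theorem 1 and Theorem 2.

**Step 1: boundary velocities.** Shrink $E$ so that:

- (12) holds on $E$, and no $\mu_j$ has an atom in $E$;
- $I(t)$ equals a fixed set $I\ni l$ on $E$;
- $E$ lies in an open interval on which $S_j(x(t))<0$ for all $j\notin I$;
- $E$ has no isolated points.

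On that interval the functions $\beta_j$, $j\notin I$, are polynomials in $t$.

A $C^1$ function that vanishes on $E$ has zero derivative on $E$. By induction, $S_i^{(p_i-1)}(x(t))=0$ for $t\in E$ and $i\in I$. Therefore

$$\int_t^sG_I(x,u)\,dt'=0\qquad(s,t\in E).\tag{14}$$

Thus every limit point of (10) as $s\to t$ within $E$ is a boundary velocity. For each $t\in E$, choose a qualified mixture $\omega(t)$ representing a boundary velocity. Under (F), choose it of finite type. Shrink $E$ so that all $\omega(t)$ lie in one chart of one manifold $\Omega$, and use this chart as coordinates for $\omega$.

**Step 2: the pointwise conditions.** Put $z=(t,x,\psi)$ and $b=\beta_I$. Define the smooth function

$$K(z,\omega,b)=\psi^Tf(x,\omega)+b^TG_I(x,\omega)+\sum_{j\notin I}\beta_j(t)G_j(x,\omega).$$

Let $\zeta(t)=(z(t),\omega(t),b(t))$. By Lemma 1, (9) and the choice of $\omega(t)$, at every point of $\zeta(E)$ we have

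$$K_\omega=0,\qquad G_I=0,\qquad K_{\omega\omega}\ge0,\qquad\operatorname{rank}G_{I,\omega}=|I|.\tag{15}$$

**Step 3: coordinates.** Apply Lemma 2 to $\zeta$, and replace $E$ by $\zeta^{-1}(M)$. Regard $z,\omega,b$ as functions on $M$.

At each $\zeta(t)$, select a maximal family of components of $z$ whose differentials on $M$ are independent. Shrink $E$ so that this family, denoted by $a$, is the same for all $t$. Near $\zeta(t)$ it can be completed to coordinates $(a,y)$ on $M$. We take their range to be a bounded open box $A\times Y$ whose closure lies in the range of a larger chart.

Countably many such boxes cover $\zeta(E)$, so we may shrink $E$ into one of them. Let $e\ge0$ be the dimension of $Y$. By the maximality of $a$,

$$z_y=0\quad\text{on }\zeta(E).$$

**Step 4: flatness.** Remove a null set from $E$. By Lemma 2, the functions $K_\omega$, $G_I$ and $z_y$ on $M$ are then flat at every point of $\zeta(E)$. Differentiate the first two with respect to one coordinate of $y$, and denote this derivative by a prime. Since $z'=0$, we obtain on $\zeta(E)$

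$$K_{\omega\omega}\omega'+G_{I,\omega}^Tb'=0,\qquad G_{I,\omega}\omega'=0.$$

These equations give $\omega'^TK_{\omega\omega}\omega'=0$. As $K_{\omega\omega}$ is positive semidefinite, it follows that $K_{\omega\omega}\omega'=0$. The rank condition in (15) now gives $b'=0$.

Thus $b_y$ vanishes on $\zeta(E)$. Applying Lemma 2 again and removing another null set, we conclude that

$$K_\omega,\ G_I,\ z_y\ \text{and}\ b_y\ \text{are flat on }M\text{ at every point of }\zeta(E).\tag{16}$$

### 5.3. Constraints of the first order

**Theorem 1.** *Let $p_l=1$. Along any extremal, the set of times in $(0,T)$ at which (Q) holds is a null set for the singular part of $\mu_l$. The other constraints may have any orders.*

**Proof.** *The singular continuous part.* Suppose that the set is large, and carry out Section 5.2. Since $p_l=1$, we have $b_l(t)=\gamma(t)$.

For $s,t\in E$, pass from $(a(t),y(t))$ to $(a(t),y(s))$, and then to $(a(s),y(s))$. On the first segment use Taylor's formula and the flatness of $b_y$. On the second use the boundedness of $b_a$ and the Lipschitz continuity of $z(\cdot)$. This gives a constant $C>0$ such that

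$$|\gamma(s)-\gamma(t)|\le C|y(s)-y(t)|^{e+1}+C|s-t|\qquad(s,t\in E).\tag{17}$$

By (12), each $t\in E$ admits an integer $k$ such that $|\gamma(s)-\gamma(t)|\ge2C|s-t|$ whenever $|s-t|<1/k$. Shrink $E$ so that one $k$ serves for all $t$, and $E$ has diameter less than $1/k$. The last term of (17) can then be absorbed:

$$|\gamma(s)-\gamma(t)|\le2C|y(s)-y(t)|^{e+1}\qquad(s,t\in E).$$

If $e=0$, then $\gamma(E)$ is a point. If $e>0$, divide $Y$ into $N^e$ boxes of diameter $O(1/N)$. Then $\gamma(E)$ is covered by $N^e$ sets of diameter $O(N^{-e-1})$. In either case $\gamma(E)$ is Lebesgue null. By (13), $E$ is not large, which is a contradiction.

*The atoms.* Results excluding atoms are known [13], [14], [15]; we give the argument under (Q). Let (Q) hold at $t$, and put

$$\nu_j=\mu_j(\{t\}),\qquad H^\pm=H(x(t),\cdot,\lambda(t^\pm)),\qquad g=\sum_{j:\,p_j=1}\nu_jG_j(x(t),\cdot).$$

By (5), $H^--H^+$ differs from $g$ by a constant.

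Let $\omega^-$ and $\omega^+$ be qualified mixtures representing a left and a right mean velocity. Feasibility gives $G_j(x(t),\omega^-)\ge0\ge G_j(x(t),\omega^+)$ for every active constraint of the first order. Hence $g(\omega^-)\ge0\ge g(\omega^+)$. On the other hand, Lemma 1 gives

$$H^-(\omega^-)\le H^-(\omega^+),\qquad H^+(\omega^+)\le H^+(\omega^-).$$

Their sum is $g(\omega^-)\le g(\omega^+)$. So both are equalities, and $g(\omega^-)=0$.

It follows that $\omega^-$ minimizes both $H^-$ and $H^+$, whence $d_\omega g(\omega^-)=0$. It also follows that every $j$ with $p_j=1$ and $\nu_j>0$ lies in $I(t,\omega^-)$. Since $\omega^-$ is qualified, there is no such $j$. ∎

### 5.4. Constraints of arbitrary order

**Theorem 2.** *Along any extremal, and for every $l$, the set of times in $(0,T)$ at which (F) holds is a null set for the singular continuous part of $\mu_l$.*

**Proof.** Suppose that the set is large, and carry out Section 5.2.

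We first show that $e=0$. Otherwise fix $t\in E$, and move from $\zeta(t)$ along the first coordinate line of $y$. This gives a smooth curve $(z_\varepsilon,\omega_\varepsilon,b_\varepsilon)$ in $M$ with nonzero initial velocity. Write $O(\varepsilon^\infty)$ for a quantity that is $O(|\varepsilon|^k)$ for every $k$. By (16),

$$z_\varepsilon=z(t)+O(\varepsilon^\infty),\qquad b_\varepsilon=b(t)+O(\varepsilon^\infty).$$

Hence $d\omega_\varepsilon/d\varepsilon\neq0$ at $\varepsilon=0$. Using (16) again,

$$K_\omega(z(t),\omega_\varepsilon,b(t))=O(\varepsilon^\infty),\qquad G_I(x(t),\omega_\varepsilon)=O(\varepsilon^\infty).$$

By the second estimate and the rank condition, there are mixtures $\tilde\omega_\varepsilon=\omega_\varepsilon+O(\varepsilon^\infty)$ with $G_I(x(t),\tilde\omega_\varepsilon)=0$. Integrating the first estimate along the curve and using (9), we find

$$H(x(t),\tilde\omega_\varepsilon,\lambda(t))-H(x(t),\omega(t),\lambda(t))=O(\varepsilon^\infty).$$

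But $|\tilde\omega_\varepsilon-\omega(t)|$ is at least a positive multiple of $|\varepsilon|$. This contradicts (11).

Thus $a$ alone is a coordinate system on our part of $M$. Since $a$ consists of components of $z$, there are smooth functions $\hat\omega,\hat b$ on the open set $\{z:a\in A\}$ such that

$$\omega(t)=\hat\omega(z(t)),\qquad b(t)=\hat b(z(t))\qquad(t\in E).$$

On this open set define the smooth vector field

$$Z(z)=\big(1,\ f(x,\hat\omega(z)),\ -K_x(z,\hat\omega(z),\hat b(z))\big),$$

where $K_x$ is the partial derivative at fixed $\omega$ and $b$.

Shrink $E$ so that it again has no isolated points. By (14) and the uniqueness in (F), the average (10) converges to $(f,f_x)(x(t),\omega(t))$ as $s\to t$ within $E$. The right-hand side of (8) is linear in $(f,f_x)$, with coefficients continuous at $t$. Therefore

$$\lim_{s\to t,\ s\in E}\frac{z(s)-z(t)}{s-t}=Z(z(t))\qquad(t\in E).\tag{18}$$

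So if a function of time agrees on $E$ with $h(z(t))$, where $h$ is smooth, its difference quotients within $E$ converge to $(Zh)(z(t))$.

Apply this first to $\gamma_{l,p_l}=\hat b_l(z)$. For $k\ge2$, the function $\gamma_{l,k}$ has derivative $-\gamma_{l,k-1}$ at the points of $E$. Induction therefore gives

$$\gamma(t)=\big((-Z)^{p_l-1}\hat b_l\big)(z(t))\qquad(t\in E).$$

By (18), the difference quotients of $\gamma$ within $E$ have finite limits. This contradicts (12). ∎

### 5.5. The necessary conditions summarized

**Theorem 3.** *Under Assumptions 1–3, consider any extremal of Problem (I), in particular an optimal pair with any of its multipliers.*

*(a) If (LI) holds at every contact time in $(0,T)$, then the multiplier of every first-order constraint is absolutely continuous on $(0,T)$. If all the constraints are of the first order, so is $\lambda$.*

*(b) Let the orders be arbitrary. Suppose that one of the following holds at each contact time $t$, with at most countably many exceptions.*

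- *(b1) Condition (LI) holds, and $\mathcal U(t)$ is a single point, which is of finite type.*
- *(b2) Condition (LI) holds, the Hamiltonian is regular, and $f$, the $S_i$ and the faces of $U$ are real-analytic.*
- *(b3) The function $f$ is affine in $u$, and $U$ is a convex polyhedron. The linear program*
$$\min\{H(x(t),v,\lambda(t)):v\in U,\ G_{I(t)}(x(t),v)=0\}$$
*has at most one solution, and that solution, if it exists, is transversal at $t$.*

*Then, for every $i$,*

$$d\mu_i=\eta_i\,dt+\sum_k\nu_{ik}\delta_{t_k},\qquad0\le\eta_i\in L^1,\quad\nu_{ik}\ge0,\quad\sum_k\nu_{ik}<\infty,\tag{19}$$

*where the density and the impulses vanish at times with $S_i<0$. The adjoint $\lambda$ is the sum of an absolutely continuous function and a jump function. On $(0,T)$ it satisfies*

$$-\dot\lambda=f_x^T\lambda+\sum_i\eta_i\nabla S_i\ \ \text{a.e.},\qquad\lambda(t_k^+)=\lambda(t_k^-)-\sum_i\nu_{ik}\nabla S_i.\tag{20}$$

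**Proof.** (a) By Theorem 1, it suffices to show that (LI) implies (Q). Represent a mean velocity by a mixture $\omega$ of points of $\mathcal U(t)$. If $v_0$ is transversal, differentiation with respect to $v_0$ shows that $\omega$ is qualified.

It remains to exclude the case $I(t)=\{i\}$, $G_i(x(t),\omega)=0$, $d_\omega G_i=0$. Here differentiation with respect to the weights shows that the values $G_i(x(t),v_j)$ are all equal, and hence all zero. Then $v_0$ is transversal by (LI), which contradicts $d_\omega G_i=0$.

(b) Discard the countably many discontinuities of $\lambda$. By Theorem 2, it suffices to verify (F). In case (b1) this is immediate from Lemma 1.

In case (b2), $\mathcal U(t)=\{v\}$, where $v$ is the unique minimizer. If $G_{I(t)}(x(t),v)\neq0$, there is no boundary velocity. Otherwise $v$ is transversal, and near $v$ the equations $G_{I(t)}=0$ define an analytic submanifold of the face. On it, $H-\min H$ is a nonnegative analytic function with an isolated zero at $v$. By Łojasiewicz's inequality [19], such a function is locally at least $c|v'-v|^N$ for some $c>0$ and $N$. This is (11).

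In case (b3), a boundary velocity is represented by a mixture, and therefore also by its barycenter $v\in U$. By Lemma 1, $v$ minimizes $H$ on $U$. So $v$ is the solution of the linear program. Hence the boundary velocity is unique, and $v$ is qualified. The affine function $H$ is constant on the face of $v$, since it has a minimum at a relatively interior point. By uniqueness, $v$ is the only point of that face with $G_{I(t)}=0$. Thus (11) holds trivially.

Finally, (20) follows from (5) and (19). ∎

## 6. Relation to previous results

### 6.1. Jacobson, Lele and Speyer

In the scalar case we also recover the boundedness of $\eta$ and the location of the impulses, without assuming any arc structure.

**Theorem 4.** *Let $m=r=1$, and let $U$ be $\mathbb R$ or a closed interval. Consider an extremal. Suppose that, at every contact time, $G_u(x(t),v)\neq0$ for all $v\in U$, and $G(x(t),v)\neq0$ at the endpoints $v$ of $U$.*

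*Then the absolutely continuous part of $\mu$ has a bounded density, and $\mu$ is absolutely continuous on every open interval of contact times. Moreover, $\mu$ has no singular continuous part in each of the following cases:*

1. *$p=1$, in which case $\mu$ also has no atoms in $(0,T)$;*
2. *$f$ is affine in $u$;*
3. *at all but countably many times, $u$ is continuous or the Hamiltonian is regular.*

**Proof.** Consider the pairs $(x(t),v)$ with $S(x(t))=0$, $v\in\mathcal U(t)$ and $G(x(t),v)=0$. They form a compact set; let $\Gamma$ be its projection to the state space. For $x\in\Gamma$, the root of $G(x,\cdot)$ in $U$ is unique, simple and interior. It extends to a smooth root $u_b(x)$ on a neighborhood of $\Gamma$. Evaluating at $u=u_b(x)$, put

$$\hat b(x,\psi)=-\frac{\psi^Tf_u}{G_u},\qquad Z(x,\psi)=\big(f,\ -f_x^T\psi-\hat b\,\nabla_xG\big).$$

Two almost everywhere differentiable functions that agree on a measurable set have equal derivatives almost everywhere on it. Applied repeatedly to $S(x(t))$, this gives $G(x,u)=0$ a.e. on the contact set. By (6), (8) and (9), at almost every contact time we therefore have

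$$x\in\Gamma,\qquad u=u_b(x),\qquad\beta=\hat b(x,\psi),\qquad(\dot x,\dot\psi)=Z(x,\psi).\tag{21}$$

Applying the same principle $p$ times to $\beta$ gives

$$\eta=\big((-Z)^p\hat b\big)(x,\psi)\quad\text{a.e. on the contact set}.$$

This is the analogue of formula (54) of [1], and it shows that $\eta$ is bounded. On an open interval of contact times, (21) makes $x$, $\psi$ and $\beta$ smooth, so $\mu$ has no singular part there.

Case 1 follows from Theorem 3(a). In cases 2 and 3, outside a countable set of times, any boundary velocity is represented by a single point of $U$. This point must be the unique root of $G(x(t),\cdot)$, which is qualified and trivially of finite type. So (F) holds, and Theorem 2 applies. ∎

### 6.2. Later results

For $C^\infty$ data satisfying (LI), Theorem 3(a) obtains absolute continuity where [13] and [14] obtain continuity properties. Those papers require less smoothness. Unlike [7]–[10], Theorem 3(a) needs no convexity or strict monotonicity hypothesis on the Hamiltonian.

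For higher orders, the assumptions of continuous control and strengthened Legendre condition used in [11] correspond to (b1) with $N=2$. Our concern is with the degenerate cases: arbitrary $N$, affine systems, and controls that oscillate between several values. Theorem 2 covers these whenever (F) holds.

## 7. A problem with a singular continuous multiplier

The first order is the only one for which linear independence is enough.

**Theorem 5.** *For every $p\ge2$ there is an instance of Problem (I) with $C^\infty$ data, $m=r=1$, $U=\mathbb R$, and a constraint of order $p$ with $G_u\equiv-1$, which has the following property. It has a bounded, globally optimal control for which every nontrivial set of multipliers has $\lambda_0>0$ and a nonzero, purely singular continuous measure $\mu$.*

**Proof.** We choose the measure first, then the cost, then the control.

**Step 1: the measure.** Let $C\subset[0,1]$ be the middle-thirds Cantor set. Let $\kappa$ be the Cantor function, extended by $0$ to the left and by $1$ to the right. Choose $\tau\in C^\infty(\mathbb R)$ with $\tau(0)=0$ such that $\tau'\ge0$ vanishes exactly on $C$. Since $C$ is perfect, $\tau'$ is flat on $C$.

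Put $T=\tau(1)$, $D=\tau(C)$ and $J=[\tau(-1),\tau(2)]$. Let $\mu$ be the image of $d\kappa$ under $\tau$. It has no atoms and is carried by the Lebesgue null set $D$.

On $J$ define $\gamma_1(\tau(s))=1-\kappa(s)$, and define $\gamma_2,\dots,\gamma_p=\beta$ by (7). The function $\beta$ is Lipschitz. It is a polynomial of degree less than $p$ on each component of $J\setminus D$, and its derivatives are bounded on $J\setminus D$.

**Step 2: a smoothness observation.** Let $V:[-1,2]\to\mathbb R$ be continuous and monotone, affine on each component of $[-1,2]\setminus C$, and such that $|V(s)-V(s')|\ge|s-s'|$. Put $\theta=\tau\circ V^{-1}$ on $V((-1,2))$. Let $P$ be Lipschitz on $J$ and smooth on $J\setminus D$, with each derivative bounded there. We claim that $P\circ\theta$ is $C^\infty$.

Off $V(C)$, the map $V^{-1}$ is locally affine, with slope at most $1$ in absolute value. By the chain rule and the flatness of $\tau'$, each derivative of $P\circ\theta$ of positive order is $O(\operatorname{dist}(v,V(C))^2)$ there. For $v\in V(C)$ we have $P(\theta(v'))-P(\theta(v))=O(|v'-v|^2)$. By induction, all derivatives of positive order exist and vanish on $V(C)$. This proves the claim.

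**Step 3: the cost.** We construct $L\in C^\infty(\mathbb R^2)$ and continuous functions $c$ and $v_-<0<v_+$ such that

$$L(t,v)\ge c(t)+\beta(t)v\quad\text{on }[0,T]\times\mathbb R,\qquad\text{with equality at }v=v_\pm(t).\tag{22}$$

We use two maps $V_\pm$ as in Step 2. Put $W_\pm=V_\pm((-1,2))$, and let $\theta=\tau\circ V_\pm^{-1}$ on $W_\pm$.

Suppose first that $p\ge3$, so that $\beta'$ is Lipschitz. Take $V_\pm(s)=\pm(2+s)$, $c=0$, and

$$L_0(t,v)=v\big[\beta(\theta)+\beta'(\theta)(t-\theta)\big]+2\operatorname{Lip}(\beta')(t-\theta)^2,\qquad\theta=\theta(v).$$

By Step 2, $L_0$ is smooth for $v\in W_\pm$. Since $|v|<4$ there, Taylor's formula gives $L_0\ge c+\beta v$ for $t\in J$, with equality at $t=\theta(v)$.

Now let $p=2$, so that $\beta'(\tau(s))=\kappa(s)-1$. Put

$$R(s)=(2+s)(2+\kappa(s)),\qquad V_\pm(s)=\pm\frac{R(s)}{2\pm\kappa(s)},\qquad\rho(v)=-v-2|v|.$$

Each $|V_\pm|$ is $2+s$ times a continuous nondecreasing factor, which is at least $1$ and locally constant off $C$. So Step 2 applies. Choose $c\in C^1(J)$ with $c'(\tau(s))=-R(s)$, and let

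$$h(t,v)=c(t)+\beta(t)v-\rho(v)t.$$

For $v\in W_\pm$,

$$h_t(\tau(s),v)=(2\pm\kappa(s))\big(|v|-|V_\pm(s)|\big).$$

Hence $h(\cdot,v)$ has a unique maximum on $J$, at $t=\theta(v)$. Let $q(v)$ be the maximum value. Because the maximizer depends continuously on $v$, the function $q$ is differentiable, with

$$q'(v)=\beta(\theta(v))-\rho'(v)\theta(v).$$

By Step 2, $q$ is smooth on $W_\pm$. Thus $L_0(t,v)=\rho(v)t+q(v)$ is smooth. Again $L_0\ge c+\beta v$ for $t\in J$, with equality at $t=\theta(v)$.

In both cases set $v_\pm=V_\pm\circ\tau^{-1}$. Take $\chi\in C_c^\infty(W_+\cup W_-)$ with $0\le\chi\le1$ and $\chi=1$ on $V_\pm([0,1])$. For a large constant $B$, the function

$$L(t,v)=\chi(v)L_0(t,v)+(1-\chi(v))B(1+v^2)$$

satisfies (22).

**Step 4: the control.** Let $(a,b)$ be a component of $[0,T]\setminus D$. For measurable $u$ with $v_-\le u\le v_+$ on $(a,b)$, let $w$ solve $w^{(p)}=u$ with zero initial data at $a$. Consider the vector

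$$\Big(w^{(p-1)}(b),\dots,w(b),\int_a^bw\,dt\Big)=\Big(\int_a^b\frac{(b-t)^j}{j!}\,u\,dt\Big)_{j=0}^{p}.$$

These vectors form a compact convex subset of $\mathbb R^{p+1}$ with $0$ in its interior. Choose $u$ giving the boundary point on the positive last axis. Then $w,\dots,w^{(p-1)}$ vanish at both $a$ and $b$, and $\int_a^bw\,dt>0$.

A supporting hyperplane at this point provides a nonzero polynomial $\pi$ of degree at most $p$ such that $u=v_+$ where $\pi>0$ and $u=v_-$ where $\pi<0$. Thus $[a,b]$ splits into at most $p+1$ intervals on which $w^{(p-1)}$ is strictly monotone. So $w^{(p-1)}$ has at most $p+1$ zeros in $[a,b]$.

If $w$ had a zero in $(a,b)$, Rolle's theorem and the end conditions would give $w^{(p-1)}$ at least $p+2$ zeros. Therefore $w>0$ on $(a,b)$.

Doing this on every component defines a control $u^*(t)\in\{v_-(t),v_+(t)\}$ a.e. on $[0,T]$. Let $w^*$ solve $w^{(p)}=u^*$ with zero data at $0$. On each component, $u^*$ is orthogonal to the polynomials of degree less than $p$. Since $D$ is null, $w^*$ and its first $p-1$ derivatives vanish on $D$. Hence $w^*$ agrees on each component with the function just constructed. In particular, $w^*\ge0$, and its zero set is $D$.

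**Step 5: optimality and the multipliers.** Let $t_0=\tau(1/2)\notin D$. Consider the problem

$$\text{minimize }\int_{t_0}^TL(t,u)\,dt\quad\text{subject to}\quad w^{(p)}=u,\quad-w\le0,\tag{23}$$

with the initial data of $w^*$ at $t_0$ and a free terminal state. With time and cost as additional states, and after a shift of time, this is Problem (I) with $G=-u$.

For any feasible pair, (22) and $p$ integrations by parts give

$$\int_{t_0}^T[L(t,u)-L(t,u^*)]\,dt\ge\int_{t_0}^T\beta\,(u-u^*)\,dt=\int_{t_0}^T(w-w^*)\,d\mu=\int_{t_0}^Tw\,d\mu\ge0.$$

So $u^*$ is globally optimal.

Let $(\lambda_0,\lambda,\tilde\mu)$ be any nontrivial multipliers, and define $\tilde\beta$ from $\tilde\mu$ by (7). By (8) and the terminal condition, the components of $\psi$ belonging to $w,\dots,w^{(p-1)}$ vanish, and the cost component equals $\lambda_0$. By (9) and (22), the condition $H_u=0$ becomes

$$\tilde\beta=\lambda_0L_v(t,u^*)=\lambda_0\beta\quad\text{a.e.}$$

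Thus $\tilde\mu=\lambda_0\mu$ on $(t_0,T]$. There is no atom at $t_0$, which is not a contact time. Nontriviality forces $\lambda_0>0$. Finally, $\mu((t_0,T])=1/2$. ∎

Step 5 used only stationarity, the adjoint equation and the terminal condition. So (3)–(4) cannot be satisfied in this problem, even with an integrable $\eta$ and countably many impulses. This does not contradict [1] for trajectories with finitely many arcs.

At each contact time, $\mathcal U(t)\subset\{v_-(t),v_+(t)\}$. The boundary velocity is therefore unique, and it is represented by a qualified mixture. Hence the finite-type requirement cannot be deleted from (F).

## 8. Two problems with two controls

The following examples concern normal multipliers ($\lambda_0=1$), restricted to the open time interval.

### 8.1. A second-order problem

Let $\varphi$ be smooth and strictly convex, with $\varphi'(0)=0$ and $\varphi'(\mathbb R)=\mathbb R$. Put $g=(\varphi')^{-1}$. By Peano's theorem, the system

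$$\dot a=y^*,\qquad\dot y^*=g(a),\qquad a(0)=0,\quad y^*(0)=1$$

has a solution with $y^*>0$ on some interval $[-\delta,\delta]$. Consider

$$\text{minimize }\int_{-\delta}^\delta\Big(\tfrac12u_1^2+\varphi(u_2)\Big)dt\quad\text{subject to}\quad\ddot w=u_1-y,\quad\dot y=u_2,\quad-w\le0,$$

with $w=\dot w=0$ and $y=y^*$ at both ends. Condition (LI) holds, and the Hamiltonian is regular.

The control $u^*=(y^*,g(a))$, which gives $w=0$, is optimal. Indeed, by convexity the excess cost of any feasible pair is at least

$$\int\big[y^*(u_1-u_1^*)+a(u_2-u_2^*)\big]dt=\int y^*\ddot w\,dt=\int w\,d(g\circ a)\ge0.$$

By (8) and stationarity in $u_1$, the function $\beta-y^*$ is affine in $t$. Thus $d\mu=d(g\circ a)$.

Take $\varphi(v)=v^{2k}/2k$ with $k\ge2$. Near $t=0$, $\eta(t)$ is comparable to $|t|^{-(2k-2)/(2k-1)}$. As $k$ is arbitrary, the space $L^1$ in (19) cannot be replaced in case (b2) by any fixed $L^q$ with $q>1$, even for polynomial data.

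Next let $\varphi''$ vanish exactly on a compact nowhere dense set $F$ that has positive measure in every neighborhood of $0$. Then $\varphi'(F)$ is null. The continuous increasing function $g\circ a$ maps the null set $a^{-1}(\varphi'(F))$ onto a set of positive measure. So $\mu$ has a singular continuous part. Hence analyticity in (b2) cannot be replaced by $C^\infty$ smoothness, even for linear dynamics and a cost strictly convex in the control.

### 8.2. A first-order problem

Let $k\ge3$ be odd, and consider

$$\text{minimize }\int_{-1}^1\Big(Au_1^2-u_1u_2^k+\frac{u_2^{2k}}{2k}-tu_2\Big)dt\quad\text{subject to}\quad\dot w=u_1,\quad w(\pm1)=0,\quad-w\le0.$$

Put $s=t^{1/(2k-1)}$, and let $L$ denote the integrand. Then

$$L(t,u)-L(t,(0,s))+s^ku_1=Au_1^2-u_1(u_2^k-s^k)+B(u_2,s),\tag{24}$$

where

$$B(v,s)=\frac{v^{2k}-s^{2k}}{2k}-s^{2k-1}(v-s).$$

Both $B$ and $(v^k-s^k)^2$ are homogeneous of degree $2k$. On the unit circle, $B$ is positive except where $v=s$, and there it vanishes exactly to second order. Hence $(v^k-s^k)^2\le4AB(v,s)$ for large $A$, and then (24) is nonnegative.

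Since $-\int s^k\dot w\,dt=\int w\,d(s^k)\ge0$, the control $(0,s)$ is optimal. Stationarity in $u_1$ gives

$$\eta(t)=\frac k{2k-1}\,|t|^{-(k-1)/(2k-1)}.$$

Thus the density in Theorem 3(a) need not be bounded, or belong to any prescribed $L^q$ with $q>2$. The boundedness in Theorem 4 does not extend to two controls.

## 9. Conclusions

For smooth data and linearly independent constraints, the order of a constraint decides whether its multiplier must consist of a density and impulses. At the first order the multiplier is absolutely continuous on $(0,T)$, whatever the Hamiltonian and the contact set may be. At every higher order it can be purely singular continuous, even for a globally optimal scalar control. Condition (F) excludes this at all orders. It holds at all but countably many contact times for analytic problems with a regular Hamiltonian, and for affine problems with a polyhedral control set and a unique transversal boundary control.

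We have not determined the least smoothness for which Theorem 1 holds, or whether the density in Theorem 3(a) is always locally square integrable. For $p\ge2$ we also leave open whether analyticity and optimality exclude a singular continuous part when the Hamiltonian is not regular.
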